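# One bandit per state: sharp regret for ergodic Markov decision processes of any size

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal regret in a fixed finite ergodic Markov decision process (MDP) is asymptotically $\sum_s c_s\log T$, where $c_s$ is the Burnetas–Katehakis constant of state $s$. This limit says nothing when the number of states is comparable to $T$, and the sum typically diverges when there are infinitely many states. We prove a finite-time version that is uniform in the state space. On classes of uniformly ergodic MDPs with countably many states, the optimal regret is

$$\sum_s (c_s\pm\varepsilon)\log_+\big(T\mu^\star(s)\big)\;\pm\; C\sum_s\min\big(1,T\mu^\star(s)\big),$$

where $\mu^\star$ is the stationary law of the optimal policy and $C$ depends neither on $T$ nor on the number of states. The upper bound is attained by `L-IMED`, a local variant of `IMED-RL` that uses no global clock and never solves an MDP. We show that each state behaves as a separate bandit, up to an additive term of bounded expectation. For dense MDPs with $S$ states and noisy outcomes, the local minimax regret is $\sum_s c_s\log(T/S)$ to first order as soon as $T/S\to\infty$, long before the transitions can be estimated. On infinite state spaces, our examples give a $\log^2T$ law with an explicit constant and polynomial laws under power-law tails.

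**Keywords:** reinforcement learning, average reward, countable state space, regret lower bound, index policy

## 1. Introduction

We consider an MDP with a finite or countably infinite state space $\mathcal S$ and at most $A$ actions per state. Playing the pair $x=(s,a)$ produces an *outcome* $(R,Y)$, made of a reward and a next state. Its law $P_x$ is unknown and is supported in a known closed set $O_x\subseteq[0,1]\times\mathcal S$. Taking $O_x=[0,1]\times\mathcal S$ means that nothing is known. Smaller sets encode known rewards or known supports.

The learner follows a single trajectory without resets. We write $N_x(t)$ and $N_s(t)$ for the numbers of plays of $x$ and at $s$ in the first $t$ steps. We also write $P_xf=\mathbb E_{P_x}f(Y)$ and $\operatorname{sp}f=\sup f-\inf f$, and $P_\pi$ denotes the kernel of a stationary policy $\pi$.

**Ergodicity** A statement that is uniform in $\mathcal S$ requires a quantitative form of ergodicity. Hitting times are unsuitable, since they grow with the number of states. We use escape probabilities.

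**Definition 1 (Coupled states).** A state $y$ is *$\kappa$-coupled* to $s$ if $y=s$ or if, under every deterministic stationary policy, the chain started at $s$ hits $y$ before returning to $s$ with probability at least $1/\kappa$.

**Assumption 1 (Uniform ergodicity).** Every stationary policy is irreducible. For each $\eta>0$ there is $\kappa(\eta)$ such that, for every $x=(s,a)$, the next state is $\kappa(\eta)$-coupled to $s$ with $P_x$-probability at least $1-\eta$.

**Assumption 2 (Mixing).** There is $\tau\ge1$ such that $\operatorname{sp}f\le\tau\operatorname{sp}(f-P_\pi f)$ for all bounded $f$ and all randomized stationary $\pi$.

Every finite ergodic MDP satisfies both assumptions. Neither bounds the number of successors of a pair. Assumption 2 holds in particular when all next-state laws dominate a common measure of mass $1/\tau$.

**Gain and regret** Let $\mathcal Lu(s)=\max_a\mathbb E_{P_{s,a}}[R+u(Y)]$. The equation $g+b=\mathcal Lb$ has a solution with $\operatorname{sp}b\le\tau$ (Lemma 8). For $x=(s,a)$ and $(R,Y)\sim P_x$, put

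$$q_s=g+b(s),\qquad X_x=R+b(Y),\qquad \Delta_x=q_s-\mathbb EX_x\ge0 .$$

The regret is $\mathcal R(T)=Tg-\mathbb E\sum_{t\le T}R_t$. Telescoping gives

$$\Big|\mathcal R(T)-\sum_x\Delta_x\,\mathbb EN_x(T)\Big|\le\tau. \tag{1}$$

An `IMED` index needs an upper bound on its observations, which here are the variables $X_x$.

**Assumption 3 (Ceilings).** For each $x=(s,a)$ the learner has a nonempty list $L_x\subseteq[0,2+\tau]\times\mathcal S$ of at most $\kappa_0$ elements, whose states are $\kappa_0$-coupled to $s$. Put $B_x=\max_{(r,y)\in L_x}(r+b(y))$. For some $\Delta\in(0,1]$ common to all pairs, every $(r,y)\in O_x$ satisfies either $r\le r'$ for some $(r',y)\in L_x$, or $r+b(y)\le B_x-\Delta$.

The list $L_x=\{(2+\tau,s)\}$ is always valid, so a bound on $\tau$ suffices. When supports are small and known, one can list each possible successor with its largest reward.

**Assumption 4 (Gaps).** Each state has one action $\pi^\star(s)$ with zero gap. All other gaps are at least $\Delta$.

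A *class* $\mathfrak C$ is the set of all instances, on all countable state spaces, that satisfy Assumptions 1–4 with given $(A,\kappa(\cdot),\kappa_0,\tau,\Delta)$. Let $\mu^\star$ be the stationary law of $\pi^\star$, and set

$$n_s=T\mu^\star(s),\qquad S_T=\sum_s\min(1,n_s).$$

We call $S_T$ the *effective number of states* at horizon $T$.

**Related work** Burnetas and Katehakis (1997) extended the bound of Lai and Robbins (1985) to finite ergodic MDPs and attained it. Ok et al. (2018) treated structured ergodic MDPs. Graves and Lai (1997) allow general state spaces, with a compact parameter set and finitely many policies. Boone and Maillard (2025) and Boone (2025) settled the finite communicating case.

Our starting point is `IMED-RL` (Pesquerel and Maillard, 2022). It applies the `IMED` index of Honda and Takemura (2015) at each state, on the intuition that an estimate of $b$ turns the state into a bandit. Its remainder term is at least the number of deterministic policies. All these optimality results fix the MDP and let $T\to\infty$.

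The finite-time logarithmic bounds of Jaksch et al. (2010) and Simchowitz and Jamieson (2019) do not have the optimal constant. Wagenmaker and Foster (2023) approach the optimal constant in episodic problems, with lower-order terms polynomial in the number of states. Zamir et al. (2026) remove the logarithms from the episodic minimax rate by weighting failures of optimism by occupancy, with a lower-order term quadratic in the number of states. Bounds of order $\sqrt T$ that avoid the nominal size of the state space are known for birth-and-death processes (Anselmi et al., 2022), for parametrized countable MDPs (Adler and Subramanian, 2023), and in terms of reachable states (Chen et al., 2024). We know of no earlier sharp regret bound that is uniform in the state space.

Several of our ingredients are classical. Running one learner per state appears in Kocsis and Szepesvári (2006) and Even-Dar et al. (2009). Induction on depth with polynomial tails is used for tree search by Shah et al. (2020). Backups along the trajectory come from Barto et al. (1995), and discounting is a standard device for average-reward learning (Wei et al., 2020).

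**Outline and contribution** Section 2 states the lower bound, and Section 3 defines `L-IMED`. Section 4 shows that its decisions at each state obey the `IMED` bandit bound in that state's own clock, and deduces the matching upper bound. The main difficulty is to show that the values needed at a state are accurate without a union bound over states. Section 5 gives examples and a lower bound for dense MDPs that holds for every learner. Complete proofs are in the appendices.

## 2. Regret lower bound

**Sub-optimality cost** Let $F$ be a compactly supported law on $(-\infty,B]$ with mean $m$. Put $K(F,q,B)=0$ if $m\ge q$, and $K(F,q,B)=\infty$ if $m<q$ and $B\le q$. If $m<q<B$, put

$$K(F,q,B)=\max_{0\le\lambda\le 1/(B-q)}\mathbb E_F\log\big(1-\lambda(X-q)\big). \tag{2}$$

In this last case, $K$ is the infimum of $\mathrm{KL}(F,G)$ over laws $G$ on $(-\infty,B]$ with mean at least $q$ (Honda and Takemura, 2015, Theorem 2).

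**Definition 2 (Local constant).** Let $F_x$ be the law of $X_x$, and let $K_x=K(F_x,q_s,B_x)$. The local constant of $s$ is

$$c_s=\sum_{a\ne\pi^\star(s)}\Delta_{s,a}/K_{s,a}.$$

A lower bound requires that the ceiling not be wasteful. Put $\varrho=2+2\tau$. A suboptimal pair is *noisy* if $\operatorname{Var}X_x\ge3\varrho\Delta_x$. Its ceiling is *attained* if some maximizer in the definition of $B_x$ belongs to $O_x$. An instance is *regular* if each suboptimal pair has one of these two properties.

In a regular instance, $K_x$ is the Burnetas–Katehakis cost: the infimum of $\mathrm{KL}(P_x,P')$ over laws $P'$ on $O_x$ under which $R+b(Y)$ has mean above $q_s$ (see Lemma 15). We do not assume that $R$ and $Y$ are independent, so this infimum runs over joint laws.

**Definition 3 (Uniform consistency).** A learner is *uniformly consistent* on a class if, for each $\beta>0$, there is $C_\beta$ with the following property. In every instance, for every $s$ and $n\ge1$, the expected number of suboptimal plays during the first $n$ visits to $s$ is at most $C_\beta n^\beta$.

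**Theorem 4 (Regret lower bound).** For every class $\mathfrak C$ and $\varepsilon>0$, there are a class $\mathfrak C'\supseteq\mathfrak C$ and $\beta>0$ such that the following holds for every regular $\mathbf M\in\mathfrak C$ and every $T$.

(a) A learner that is uniformly consistent on $\mathfrak C'$ satisfies

$$\mathcal R(T)\ \ge\sum_{s:\ n_s\ge C}(c_s-\varepsilon)_+\log n_s-\tau, \tag{3}$$

where $C$ depends only on $\mathfrak C$, $\varepsilon$ and $C_\beta$.

(b) Consider any learner. Let $\rho\ge1$ bound its regret at time $T$ on the instances of $\mathfrak C'$ that differ from $\mathbf M$ in the law of one pair. Then (3) holds with the sum restricted to $n_s\ge C\rho^{1/\beta}$, where $C$ depends only on $\mathfrak C$ and $\varepsilon$.

The $c_s$ are bounded on a class. Hence (3) implies $\mathcal R(T)\ge\sum_s(c_s-\varepsilon)\log_+n_s-C'S_T$.

## 3. The `L-IMED` algorithm

**Empirical quantities** The algorithm has one parameter, a planning discount $\gamma\in(0,1)$. It stores the past outcomes of each pair and a value $V(s)\in[0,1]$ for each state, initially zero. Define

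$$\varphi_V(r,y)=(1-\gamma)r+\gamma V(y),\qquad B_x[V]=\min\Big(1,\ \max_{\omega\in L_x}\varphi_V(\omega)\Big).$$

At a visit to $s$, each stored outcome $\omega$ of $(s,a)$ gives a *target* $\min(\varphi_V(\omega),B_{s,a}[V])$, computed with the current $V$. Let $\hat F_a$ be the empirical law of these targets and $\hat m_a$ its mean. Put $\hat m=\max_a\hat m_a$. With the current counts, the index of $a$ is

$$I_a=N_{s,a}\,K\big(\hat F_a,\hat m,B_{s,a}[V]\big)+\log N_{s,a}.$$

> **Algorithm 1: `L-IMED`.** At each step, in the current state $s$:
>
> 1. If some action has never been played at $s$, play it and go to line 4.
> 2. Choose $a\in\arg\min_{a'}I_{a'}$.
> 3. If $N_{s,a}=\max_{a'}N_{s,a'}$, set $V(s)\leftarrow\hat m$. In either case, play $a$.
> 4. Store the outcome.

Ties are broken by a fixed rule. A step reads only the outcomes and lists at $s$ and the values of the states appearing in them. It then solves at most $A$ concave problems in one variable.

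**Intuition** `IMED-RL` plans in an MDP restricted to a skeleton of well-sampled pairs. Line 3 replaces both the skeleton and the planning step. When the most played action has the smallest index, all other indices are at least $\log(N_s/A)$. This is evidence that no action is much better than $\hat m$, so $\hat m$ can be passed to other states. Recomputing the targets at each visit ensures that early errors in $V$ are forgotten.

## 4. Regret of `L-IMED`

Let $v:\mathcal S\to[0,1]$ be the normalized discounted value, which solves $v(s)=\max_a\mathbb E_{P_{s,a}}\varphi_v$. Let $F^\gamma_x$ be the law of $\varphi_v(R,Y)$ under $P_x$. The first result needs neither mixing nor a uniform gap.

**Theorem 5 (One bandit per state).** Suppose that Assumption 1 holds. Suppose that each list has at most $\kappa_0$ elements of $[0,\infty)\times\mathcal S$, with $\kappa_0$-coupled states, and that $\varphi_v\le B_x[v]$ on $O_x$.

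For every $\varepsilon>0$ there are random variables $U_s$ with

$$\mathbb EU_s\le C\big(A,\kappa(\cdot),\kappa_0,\gamma,\varepsilon\big)\qquad\text{for all }s,$$

such that, under `L-IMED`, every pair $x=(s,a)$ with $\mathbb E_{P_x}\varphi_v\le v(s)-2\varepsilon$ satisfies almost surely, for all $t$,

$$N_x(t)\le\frac{(1+\varepsilon)\log_+N_s(t)}{K\big(F_x^\gamma,\ v(s)-\varepsilon,\ B_x[v]\big)}+U_s .$$

**Theorem 6 (Regret upper bound).** For every class $\mathfrak C$ and $\varepsilon>0$, there is $\gamma_0<1$ with the following property. For each $\gamma\in[\gamma_0,1)$, `L-IMED` is uniformly consistent on $\mathfrak C$, and for all $\mathbf M\in\mathfrak C$ and all $T$,

$$\mathcal R(T)\le\sum_s(c_s+\varepsilon)\log_+\big(T\mu^\star(s)\big)+C\,S_T,\qquad C=C(\mathfrak C,\varepsilon,\gamma).$$

Applied to the class $\mathfrak C'$ of Theorem 4, this bound matches the lower bound. Together they determine the optimal regret to first order whenever the $c_s$ are bounded below and $S_T=o(\sum_s\log_+n_s)$.

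**Sketch of proof** Say that $y$ is settled at level $k$ once $|V(y)-v(y)|$ stays below roughly $\gamma^k$. We prove by induction on $k$ that the number of visits needed to settle has tail $O(u^{-1-\delta})$, uniformly in $y$.

When the values of its successors are accurate, a state faces a perturbed bandit and settles at the next level. Only most of its *sampled* successors need to be accurate, so Markov's inequality replaces the union bound. The sampled successors are correlated with the whole trajectory. We handle this by proving the induction hypothesis also after conditioning on a bounded number of samples. A perturbation argument then replaces the learner's counts $N_s(T)$ by $T\mu^\star(s)$.

## 5. Examples

**Finite MDPs** A finite ergodic MDP with unique optimal actions belongs to some class. It is regular when each list contains all possible successors with their largest rewards. The two theorems then recover the constant $\sum_sc_s$ of $\log T$ to any prescribed accuracy.

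**Dense MDPs** An instance with $S$ states is *$d$-dense* if $1/(dS)\le P_x(Y=y)\le d/S$ for all $x$ and $y$. Assumptions 1 and 2 then hold with $\kappa=1+d^2$ and $\tau=d$, for every $S$. Here no consistency requirement is needed.

**Theorem 7 (Local minimax regret).** Fix $\mathfrak C$, $d$ and $\varepsilon>0$. There are a class $\mathfrak C'$ and a constant $C$ with the following property. Let $\mathbf M\in\mathfrak C$ be $d$-dense with $S\ge C$ states, and suppose that its suboptimal pairs are noisy. Then there is a finite family $\mathfrak N\subseteq\mathfrak C'$ containing $\mathbf M$, whose members differ from $\mathbf M$ on at most $\varepsilon S$ pairs, such that for all $T\ge CS$,

$$\Big|\inf_{\text{learner}}\ \max_{\mathbf M'\in\mathfrak N}\mathcal R_{\mathbf M'}(T)-\sum_sc_s\log\frac TS\Big|\le\varepsilon S\log\frac TS .$$

The upper bound is attained by `L-IMED`, with $\gamma$ depending only on $\mathfrak C$, $d$ and $\varepsilon$.

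For example, at $T=S^{3/2}$ this regret is one third of the classical expression $\sum_sc_s\log T$. Each state then receives about $\sqrt S$ visits, and each of its actions has $S$ possible successors.

**Geometric tails** Let $\mathcal S=\{0,1,\dots\}$ and $O_{s,a}=L_{s,a}=\{(1,s+1),(0,0)\}$. Action $a$ extends the current run of successes with an unknown probability $p_{s,a}$. Suppose that, unknown to the learner, $p_{s,a}=p_a\in(0,1)$, with $p_1>p_a$ for $a\ne1$.

The instance is regular and belongs to a class. We have $b=0$, $K_{s,a}=\mathrm{kl}(p_a,p_1)$ and $\mu^\star(s)=(1-p_1)p_1^s$, so $S_T=O(\log T)$. To first order, the optimal regret is

$$\frac{\log^2T}{2\log(1/p_1)}\sum_{a\ne1}\frac{p_1-p_a}{\mathrm{kl}(p_a,p_1)} .$$

By Theorem 4(b), the lower bound applies to every learner whose regret is $T^{o(1)}$ uniformly over the one-pair modifications in each class.

**Power-law tails** Suppose that every next-state law lies between $\nu/d$ and $d\nu$, where $\nu(s)\propto s^{-p}$ and $p>1$. Assumption 2 holds with $\tau=d$. A state $y$ is $(1+d^2/\nu(y))$-coupled to every state, so Assumption 1 holds. For a regular instance with $\inf_sc_s>0$, the optimal regret among uniformly consistent learners is $\Theta(T^{1/p})$. Here $S_T$ has the same order as the main term, so our results give the exponent but not the constant.

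## 6. Conclusion

Under uniform ergodicity, the Burnetas–Katehakis bound holds state by state, each state with its own clock. Learning the bias adds only a bounded cost per effective state.

The result has limits. The discount $\gamma$ depends on the target accuracy and on the class. Our constants are independent of the state space, but at least exponential in $1/(1-\gamma)$. Rewards are bounded, and Assumption 1 excludes frequent states that lead mostly to much rarer ones. Stable queues without uniform mixing fall under Theorem 5 but not under Theorem 6.

## Appendix A. Notations

Constants $C$ may change from line to line. They depend on the class and on the parameters fixed so far, and never on the instance, the state or $T$. Constants hidden in $O(\cdot)$ in the appendices depend only on the original class, and on $d$ in Appendix E.3. We may assume $\kappa(\eta)\ge\kappa_0$.

We write $P_\star=P_{\pi^\star}$ and $k_0=\Delta^2/(2\varrho^2)$. The quantities $X_x$, $q_s$ and $B_x$ lie in a common interval of length $\varrho$. Let $D_s$ be the expected number of suboptimal plays at $s$ up to time $T$, and let $D=\sum_sD_s\le T$.

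## Appendix B. Technical results

**Lemma 8 (Optimality and Poisson equations).** Under Assumption 2, the following statements hold, also after restricting the action sets or replacing the rewards by others in $[0,1]$.

(i) For bounded $u$ and $u'$, there is a randomized stationary $\pi$ with $\mathcal Lu-\mathcal Lu'=P_\pi(u-u')$. Hence
$$\operatorname{sp}(u-u')\le\tau\operatorname{sp}\big((\mathcal Lu-u)-(\mathcal Lu'-u')\big).$$

(ii) The equation $g+b=\mathcal Lb$ has a bounded solution, with $b$ unique up to a constant and $\operatorname{sp}b\le\tau$. The function $u_\gamma=\gamma v/(1-\gamma)$ satisfies $\operatorname{sp}(u_\gamma-b)\le2\tau^2(1-\gamma)/\gamma$.

(iii) Each stationary $\pi$ has a stationary law $\mu_\pi$. For bounded $f$, there is $z$ with $z-P_\pi z=f-\mu_\pi f$ and $\operatorname{sp}z\le\tau\operatorname{sp}f$. If $P_\pi$ is irreducible and $f=\mathbf 1_s$, then $z$ is maximal at $s$.

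*Proof.* (i) At each state, $\mathcal Lu-\mathcal Lu'$ lies between the values of $P_{s,a}(u-u')$ at the greedy actions for $u'$ and for $u$. Mix these two actions.

(ii) We have $\mathcal Lu_\gamma-u_\gamma=v$. Part (i) with $u'=0$ gives $\operatorname{sp}u_\gamma\le2\tau$, so $\operatorname{sp}v\le2\tau(1-\gamma)/\gamma$. By (i), $u_\gamma$ is Cauchy modulo constants as $\gamma\to1$. Its limit $b$ has $\mathcal Lb-b$ constant. The other claims follow from (i).

(iii) Apply (ii) to the single kernel $P_\pi$, after rescaling $f$. The Cesàro averages of $P_\pi^tf$ over $h$ steps are then within $\tau\operatorname{sp}f/h$ of a constant, for all $f$. So the averaged laws converge in total variation to a stationary law $\mu_\pi$, and the constant is $\mu_\pi f$. Irreducibility gives $\mu_\pi(s)>0$. For $f=\mathbf 1_s$, optional stopping shows that $z(s)-z(y)$ is $\mu_\pi(s)$ times the expected hitting time of $s$ from $y$. ∎

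We use three facts about $K$. Let $F$ be supported in $[B-\varrho,B]$ with mean $m<q$.

- **(K1)** $K(F,q,B)\ge2(q-m)^2/\varrho^2$, by Pinsker's inequality.
- **(K2)** If $q<B$, then $K(F,q,B)\ge\frac{B-m}\varrho\log\frac\varrho{B-q}-\log2$. This follows by data processing through a Bernoulli variable with parameter $(B-X)/\varrho$.
- **(K3)** If $X'\le X+\sigma$ under some coupling, $B'\le B+\sigma$ and $q'\ge q+\sigma$, then $K(F',q',B')\ge K(F,q,B)$. This is immediate from the definition.

**Lemma 9 (Uniform continuity).** Put $K_x(\sigma)=K(F_x,q_s-\sigma,B_x)$. Given $\varepsilon_1>0$, every sufficiently small $\delta\in(0,\Delta/2)$ has the following properties, for all suboptimal pairs in the class:

- $K_x\ge K_x(\delta^2)\ge k_0$;
- $1/K_x(\delta^2)\le1/K_x+\varepsilon_1$;
- if $B_x\le q_s+\delta$, then $1/K_x\le\varepsilon_1$.

*Proof.* The first claim follows from (K1) and (K3).

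Suppose $B_x\le q_s+\delta$. Then $K_x(\delta^2)$ is infinite or, by (K2), at least $\frac\Delta{2\varrho}\log\frac\varrho{2\delta}-\log2$. This exceeds $1/\varepsilon_1$ for small $\delta$.

Suppose $B_x>q_s+\delta$. Mixing a feasible law with the point mass at $B_x$ gives $K_x\le K_x(\delta^2)+\log(1+\delta)$. The reciprocals therefore differ by at most $\delta/k_0^2$. ∎

**Lemma 10 (Visit counts).** For any learner there are numbers $e_s\ge0$ with $\sum_se_s\le2\tau D$ such that

$$|\mathbb EN_s(T)-n_s|\le\tau+e_s,\qquad \mathbb E|N_s(T)-n_s|\le4\tau+\sqrt{2\tau n_s}+2e_s .$$

*Proof.* Let $z_s-P_\star z_s=\mathbf 1_s-\mu^\star(s)$ with $0\le z_s\le\tau$. Let $x_t=(s_t,a_t)$ be the pair played at time $t$. Put

$$d_{s,t}=P_{x_t}z_s-P_\star z_s(s_t),\qquad e_s=\mathbb E\sum_{t\le T}|d_{s,t}| .$$

A finite signed sum $\sum\pm z_s$ solves a Poisson equation whose right side has span at most 2, so it has span at most $2\tau$. Hence $\sum_s|d_{s,t}|\le2\tau$. This sum vanishes when $x_t$ is optimal, which bounds $\sum_se_s$.

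The martingale $Z=\sum_{t\le T}(z_s(s_{t+1})-P_{x_t}z_s)$ satisfies

$$Z=z_s(s_{T+1})-z_s(s_1)+N_s(T)-n_s-\sum_td_{s,t}.$$

Taking expectations gives the first inequality. Telescoping $z_s^2$ gives

$$\mathbb EZ^2\le\tau^2+2\tau\,\mathbb E\sum_t\big(z_s(s_t)-P_{x_t}z_s\big)_+\le\tau^2+2\tau(\mathbb EN_s(T)+e_s)\le3\tau^2+2\tau n_s+4\tau e_s .$$

The second inequality follows from Cauchy–Schwarz. ∎

The next lemma shows that exploration at frequent states seldom leads to rare ones.

**Lemma 11 (Rare states).** Let $G=\{s:n_s\ge1\}$. For each $\eta>0$ there is $n_1=n_1(\mathfrak C,\eta)$ such that, for any learner,

$$\sum_{s\notin G}\mathbb EN_s(T)\le(1+2\tau)S_T+\eta D+\tau\sum_{s:\ 1\le n_s<n_1}D_s .$$

*Proof.* Consider the MDP with reward $\mathbf 1_{G^c}$ in which only $\pi^\star(s)$ is allowed at $s\in G$. Let $(g_0,z)$ solve its optimality equation, with $\operatorname{sp}z\le\tau$. Then

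$$z-P_\star z=\psi-g_0,\qquad 0\le\psi\le(1+\tau)\mathbf 1_{G^c}.$$

Integrating against $\mu^\star$ gives $Tg_0\le(1+\tau)S_T$. Every pair $x=(s,a)$ of the original MDP satisfies

$$\mathbf 1_{G^c}(s)\le g_0+z(s)-P_xz+\mathbf 1_G(s)\big(P_xz-P_\star z(s)\big).$$

The last term vanishes at optimal pairs and is at most $\tau$. Sum along the trajectory and use $S_T\ge1$. It remains to show that the last term is at most $\eta$ when $n_s\ge n_1$.

Iterate the equation for $z$ and average over $0\le t<h$. This gives $z=\bar z+\bar\psi+\text{const}$, where

$$\bar z=\frac1h\sum_{t<h}P_\star^tz,\qquad 0\le\bar\psi\le\sum_{t<h}P_\star^t\psi .$$

Since $\bar z-P_\star\bar z=(z-P_\star^hz)/h$, Assumption 2 gives $\operatorname{sp}\bar z\le2\tau^2/h$.

If $y$ is $\kappa$-coupled to $s$, then $\mu^\star(y)\ge\mu^\star(s)/\kappa$, because $\mu^\star(y)/\mu^\star(s)$ is the expected number of visits to $y$ in an excursion from $s$. So if $n_s\ge\kappa(\eta')^h$, the probability of leaving $G$ within $h$ steps from $s$ is at most $h\eta'$. Therefore

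$$P_xz-P_\star z(s)\le2\tau^2/h+(1+\tau)h^2\eta'.$$

Choose $h$ large, then $\eta'$ small, and put $n_1=\kappa(\eta')^h$. ∎

## Appendix C. Proof of Theorem 5

We may assume $\varepsilon\le1/2$. Choose $\eta\in(0,1/2)$ and an integer $h\ge1$ such that

$$\gamma^h+\frac{4\eta}{1-\gamma}\le\frac\varepsilon{10},\qquad \eta+3\eta\log\frac6{\varepsilon^2}\le\varepsilon^3. \tag{4}$$

Put $\kappa=\kappa(\eta)$ and $\zeta=\eta^4/(8\log(1/\eta))\le\eta$. Define $\theta_0=1$ and $\theta_{k+1}=\gamma\theta_k+4\eta$, so that $\theta_h\le\varepsilon/10$.

A function of $u\ge1$ is *negligible* if it is at most $Cu^{-1-\delta}$, where $C,\delta>0$ depend only on the parameters of the theorem. Negligibility is preserved by rescaling $u$, multiplying by powers of $\log u$, and summing over $u,2u,4u,\dots$. A nonnegative variable with a negligible tail has bounded expectation.

**Pinned laws** Draw in advance a table of independent outcomes $\omega_{x,i}\sim P_x$. The $i$-th play of $x$ reads $\omega_{x,i}$. A *$j$-pinned law* fixes at most $j$ entries to values in their sets $O_x$ and leaves the others unchanged. Conditioning a $j$-pinned law on one entry gives a $(j+1)$-pinned law. Lemmas 12 and 13 hold uniformly over states and $(h+1)$-pinned laws.

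**Clean visits** An outcome stored at $s$ is *remote* if its next state is not $\kappa$-coupled to $s$. At a given moment, it is *$\theta$-spoiled* if it is not remote and its next state $y$ has $|V(y)-v(y)|>\theta$. A visit to $s$ is *$\theta$-clean* if, just before the decision:

- every state $y$ in the lists at $s$ has $|V(y)-v(y)|\le\theta$;
- for each $a$, at most $\zeta N_{s,a}$ of the stored outcomes of $(s,a)$ are $\theta$-spoiled.

For a given pair $x$, write $X_i=\varphi_v(\omega_{x,i})$, $B=B_x[v]$ and $\hat B=B_x[V]$. Let $\hat X_i$ be the current target. At a $\theta$-clean visit, $|\hat B-B|\le\gamma\theta$. Since $X_i\le B$, every outcome that is neither remote nor spoiled also satisfies $|\hat X_i-X_i|\le\gamma\theta$.

### C.1 Coupled states have comparable counts

**Lemma 12.** If $y$ is $\kappa$-coupled to $s$, then the probability that at some moment $N_s\ge u$ and $N_y<u/(4\kappa)$ is negligible.

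*Proof.* Assume $y\ne s$. Minimizing the probability of hitting $y$ before returning to $s$ is a total-reward problem with nonpositive rewards and finite action sets. Such problems have optimal deterministic stationary policies (Strauch, 1966). The bound $1/\kappa$ of Definition 1 therefore holds for history-dependent policies too.

Call an excursion from $s$ successful if it hits $y$ or reads a pinned entry. Count excursions that never start as successful. Until it reads a pinned entry, an excursion agrees with one that uses fresh outcomes. Given the past, it is therefore successful with probability at least $1/\kappa$.

When $N_s\ge u$, the first $\lceil u\rceil-1$ excursions are complete. The count $N_y$ is at least the number of successes among them, minus $h+1$. This number of successes stochastically dominates a binomial variable, and the Chernoff bound concludes. ∎

### C.2 Bandit term

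**Lemma 13.** There are variables $1\le M_s\le W_s$ with negligible tails such that, for every $\theta$, the following hold at each $\theta$-clean visit to $s$.

(i) If $N_{s,a}>M_s$, then at most $2\eta N_{s,a}$ stored outcomes of $(s,a)$ are remote, and $|\hat m_a-\mathbb E_{P_{s,a}}\varphi_v|\le\gamma\theta+4\eta$.

(ii) If the chosen action has count greater than $W_s$, then $|\hat m-v(s)|\le\gamma\theta+4\eta$.

*Proof.* Let $M_s$ be the largest $n$ such that, for some action, either the mean of $X_1,\dots,X_n$ differs from $\mathbb E_{P_{s,a}}\varphi_v$ by more than $\eta$, or more than $2\eta n$ of the first $n$ outcomes are remote. Put $M_s=1$ if there is no such $n$. Pinning changes each sum by at most $h+1$, so Hoeffding's inequality gives

$$\mathbb P(M_s>n)\le Ce^{-2\eta^2n}. \tag{5}$$

Part (i) follows, since targets lie in $[0,1]$ and $\eta+2\eta+\zeta\le4\eta$.

For (ii), let $a$ be the chosen action, and suppose $N_{s,a}>M_s$. An empirically best action $\hat a$ satisfies

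$$\log N_{s,\hat a}=I_{\hat a}\ge I_a\ge\log N_{s,a}.$$

So (i) applies to $\hat a$, and $\hat m\le v(s)+\gamma\theta+4\eta$.

Suppose now that $\hat m<v(s)-\gamma\theta-4\eta$, which forces $v(s)>4\eta$. We bound $N_{s,a}$ by a function of the table. Fix an action $a^\star$ with $\mathbb E_{P_{s,a^\star}}\varphi_v=v(s)$, and use the notation $X_i$, $B$ for it. By (i), its count $n$ is at most $M_s$. Put $X_i^-=0$ for remote outcomes and $X_i^-=X_i$ otherwise. Define

$$\bar\lambda=\frac1{B-v(s)+4\eta}\in\Big[1,\frac1{4\eta}\Big],\qquad f_i(\lambda)=1-\lambda\big(X_i^--v(s)+3\eta\big).$$

On $[0,\bar\lambda]$ we have $\eta\le f_i\le1/\eta$.

Since $\hat B-\hat m>1/\bar\lambda$, every $\lambda$ allowed in the index of $a^\star$ lies in $[0,\bar\lambda]$. An unspoiled outcome has $\hat X_i\ge X_i^--\gamma\theta$, and hence $1-\lambda(\hat X_i-\hat m)\le f_i(\lambda)$. For a spoiled outcome this factor is at most $1/\eta\le f_i(\lambda)/\eta^2$. Therefore

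$$N_{s,a}\le e^{I_a}\le e^{I_{a^\star}}\le Z_n:=n\,\eta^{-2\zeta n}\max_{0\le\lambda\le\bar\lambda}\Pi_n(\lambda),\qquad \Pi_n=\prod_{i\le n}f_i .$$

So (ii) holds with $W_s=\max(M_s,\max_{n\le M_s}Z_n)$. When $v(s)\le4\eta$, take $W_s=M_s$.

It remains to bound the tail of $W_s$. Put $p=1+\eta^2$. For $z\ge-1$ we have $(1+z)^p\le1+pz+(p-1)z^2$. An unpinned entry has $\mathbb EX_i^-\ge v(s)-\eta$, so

$$\mathbb Ef_i(\lambda)^p\le1-2\eta\lambda+\eta^2\lambda^2\le1 .$$

Pinned factors are bounded. Thus $\mathbb E\,\Pi_n(\lambda)^p\le C$ on $[0,\bar\lambda]$.

We compare the maximum with the average, as for universal portfolios (Cover and Ordentlich, 1996; see also Agrawal et al., 2021). The factors are positive and affine. If $\lambda^*$ is a maximizer and $\lambda'$ is an endpoint of $[0,\bar\lambda]$, then

$$\Pi_n((1-t)\lambda^*+t\lambda')\ge(1-t)^n\,\Pi_n(\lambda^*),\qquad 0\le t\le1.$$

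Integrating on both sides of $\lambda^*$ shows that $\max\Pi_n$ is at most $n+1$ times the average of $\Pi_n$. By Jensen's inequality, $\mathbb E(\max\Pi_n)^p\le C(n+1)^p$.

For $n\le\eta^{-2}\log u$, the choice of $\zeta$ gives $\eta^{-2\zeta n}\le u^{\eta^2/4}$. Markov's inequality yields

$$\mathbb P(Z_n\ge u)\le C(n+1)^{2p}u^{-p(1-\eta^2/4)}\le C(n+1)^4u^{-1-\eta^2/2}.$$

Sum over these $n$. By (5), $\mathbb P(M_s>\eta^{-2}\log u)\le Cu^{-2}$. So the tail of $W_s$ is negligible. ∎

### C.3 Value improvement term

**Proposition 14.** For $0\le k\le h$, the following probabilities are negligible, uniformly in $s$ and in the law.

$(\mathrm V_k)$ Under an $(h+1-k)$-pinned law, the probability that at some moment $N_s\ge u$ and $|V(s)-v(s)|>\theta_k$.

$(\mathrm C_k)$ Under an $(h-k)$-pinned law, the probability that some visit to $s$ with $N_s\ge u$ is not $\theta_k$-clean.

*Proof.* $(\mathrm V_0)$ holds because $V$ and $v$ take values in $[0,1]$.

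*$(\mathrm V_k)$ implies $(\mathrm C_k)$.* Let $E(y,u)$ be the event that at some moment $N_s\ge u$ and $|V(y)-v(y)|>\theta_k$. Combine Lemma 12 with $(\mathrm V_k)$ at $y$. This gives a negligible function $\chi$ such that $\mathbb P(E(y,u))\le\chi(u)$ for every $y$ that is $\kappa$-coupled to $s$ and every $(h+1-k)$-pinned law. It handles the at most $A\kappa_0$ listed states.

Now fix an $(h-k)$-pinned law. Let $Y_{a,i}$ be the next state in $\omega_{(s,a),i}$. Let $J_{a,i}$ be the indicator that $Y_{a,i}$ is $\kappa$-coupled to $s$ and $E(Y_{a,i},u)$ occurs. Conditioning on this entry fixes $Y_{a,i}$ and produces an $(h+1-k)$-pinned law. Hence $\mathbb EJ_{a,i}\le\chi(u)$.

Suppose that at a visit with $u\le N_s<2u$, action $a$ has too many spoiled outcomes. Choose $r\ge0$ with $2^{r-1}<N_{s,a}\le2^r$. Then $2^r<4u$ and

$$\sum_{i\le2^r}J_{a,i}\ge\zeta2^{r-1}.$$

For each $(a,r)$, Markov's inequality bounds the probability of this event by $2\chi(u)/\zeta$. There are at most $A(1+\log_24u)$ such pairs. Summing over $u,2u,4u,\dots$ proves $(\mathrm C_k)$.

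*$(\mathrm C_k)$ implies $(\mathrm V_{k+1})$.* Let $u\ge2A$, and consider a moment with $N_s\ge u$. The largest action count $n$ at $s$ is at least $u/A$. By line 3, the current $V(s)$ was set at the visit that first raised the largest count to $n$. The action chosen then had count $n-1\ge u/A-1$.

By Lemma 13, $|V(s)-v(s)|\le\theta_{k+1}$ unless $W_s\ge u/A-1$ or some visit with $N_s\ge u/A-1$ was not $\theta_k$-clean. Both events have negligible probability. ∎

### C.4 Counting suboptimal plays

We now work under the true law. Let $T_s$ be the supremum of $N_s$ over visits to $s$ that are not $\theta_h$-clean, or zero if there are none. By $(\mathrm C_h)$, its tail is negligible.

Fix a pair $x=(s,a)$ as in the theorem. Write $K=K(F_x^\gamma,v(s)-\varepsilon,B)$ and $q'=v(s)-\varepsilon/2$. Suppose that $x$ is chosen with count $n>\max(W_s,T_s)$. The visit is then $\theta_h$-clean. Lemma 13 and (4) give

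$$\hat m\ge v(s)-\varepsilon/5>\hat m_a,\qquad \hat B-\hat m\le B-q'.$$

Moreover, $\hat X_i-\hat m\le X_i-q'$ for all but at most $3\eta n$ outcomes.

If $B\le q'$, then $I_a=\infty$, and $x$ cannot be chosen. Otherwise, let $\lambda$ attain the maximum defining $K$. Then $\lambda\le1/(B-q'+\varepsilon/2)\le2/\varepsilon$, and $\lambda$ is allowed in $I_a$. All the numbers $1-\lambda(\hat X_i-\hat m)$ and $1-\lambda(X_i-q')$ lie in $[\varepsilon/2,3/\varepsilon]$.

The variables $\xi_i=\log(1-\lambda(X_i-q'))$ are bounded and i.i.d., with mean at least $K$. Let $M'_s$ be the largest sample size at which their average is below $K-\eta$, for any of the pairs at $s$ under consideration. Its tail is exponentially small by Hoeffding's inequality. If also $n>M'_s$, then

$$\frac{I_a}n\ge K-\eta-3\eta\log\frac6{\varepsilon^2}\ge K-\varepsilon^3\ge\frac K{1+\varepsilon}.$$

The last step uses $K\ge2\varepsilon^2$, from Pinsker's inequality.

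On the other hand, $I_a\le I_{\hat a}\le\log N_s$. Hence $n\le(1+\varepsilon)\log N_s/K$. The theorem follows with $U_s=1+\max(W_s,T_s,M'_s)$. ∎

## Appendix D. Proof of Theorem 6

**From discounted to undiscounted costs** Fix $\varepsilon_1\in(0,1/2)$. Take $\delta$ from Lemma 9, with $\delta^2\le\varepsilon_1k_0$, and put $\sigma=\delta^2/2$. By Lemma 8, for $\gamma$ close enough to 1 we can normalize $b$ so that $0\le u_\gamma-b\le\sigma$.

We have $\varphi_v(r,y)=(1-\gamma)(r+u_\gamma(y))$. Since $\sigma\le\Delta$, Assumption 3 gives $\varphi_v\le B_x[v]$ on $O_x$. After division by $1-\gamma$, which leaves $K$ unchanged:

- the variable $\varphi_v(R,Y)$ lies in $[X_x,X_x+\sigma]$;
- $v(s)$ lies in $[q_s,q_s+\sigma]$;
- $B_x[v]$ is at most $B_x+\sigma$.

Apply Theorem 5 with accuracy $(1-\gamma)\sigma$. It covers every suboptimal pair, because $3\sigma\le\Delta$. By (K3), its denominator is at least $K_x(\delta^2)$. Lemma 9 then gives

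$$N_x(t)\le(1/K_x+2\varepsilon_1)\log_+N_s(t)+U_s,\qquad \mathbb EU_s\le C. \tag{6}$$

This proves uniform consistency.

**From counts to the stationary law** Put $\ell_s=\log(1+\mathbb EN_s(T))$ and $a_0=A(1+1/k_0)$. By (6) and Jensen's inequality, $D_s\le a_0\ell_s+C$.

Fix $\eta>0$. For $s\in G$, Lemma 10 gives $1+\mathbb EN_s(T)\le n_s(2+\tau+e_s)$, so

$$\ell_s\le\log n_s+\eta e_s+C. \tag{7}$$

Recall that $|G|\le S_T$ and $\sum_se_s\le2\tau D$. Inserting (7) into Lemma 11 gives

$$\sum_{s\notin G}D_s\le\eta(1+2\tau^2a_0)D+CS_T. \tag{8}$$

Let $\Lambda=\sum_{s\in G}\log n_s$. Adding the states of $G$, we obtain

$$D\le a_0\Lambda+\eta(1+4\tau^2a_0)D+CS_T.$$

Since $D$ is finite, $D\le2a_0\Lambda+CS_T$ for small $\eta$. Finally, (1) and (6)–(8) yield

$$\mathcal R(T)\le\sum_{s\in G}(c_s+2A\varrho\varepsilon_1)\ell_s+\varrho\sum_{s\notin G}D_s+CS_T\le\sum_{s\in G}c_s\log n_s+O(\varepsilon_1+\eta)\Lambda+CS_T .$$

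Choose $\varepsilon_1$ and $\eta$ small. ∎

## Appendix E. Proofs of Theorems 4 and 7

### E.1 Confusing instances

The alternatives must all lie in a single class, whichever pair is modified.

**Lemma 15 (Confusing laws).** Given $\eta,\delta\in(0,1/2)$, there are $w,\alpha_0>0$ with the following property. Let $x=(s,a)$ be suboptimal. Suppose that $x$ is noisy, or that its ceiling is attained at $\omega^+\in O_x$ and $B_x>q_s+\delta$. For each $\alpha\in(0,\alpha_0]$ there is a law $P'$ on $O_x$ with

$$\mathbb E_{P'}[R+b(Y)]=q_s+\alpha,\qquad \mathrm{KL}(P_x,P')\le K_x+4\eta,\qquad wP_x\le P'\le P_x/w+\boldsymbol\delta_{\omega^+}.$$

In the noisy case the point mass $\boldsymbol\delta_{\omega^+}$ is absent, and $P_x/2\le P'\le3P_x$.

*Proof.* Take $w=\eta\delta/(2\varrho)$.

*Attained ceiling.* Choose a law on $(-\infty,B_x]$ with mean at least $q_s$ and divergence from $F_x$ at most $K_x+\eta$. Let $f$ be the density of its absolutely continuous part with respect to $F_x$. Take the measure $\min(f(X_x),1/\eta)\,P_x$ and put the missing mass on $\omega^+$.

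This law has mean at least $q_s$. Its divergence is at most $K_x+2\eta$, since $\mathbb E\log_+(\eta f(X_x))\le\eta$. Mix it with the point mass at $\omega^+$, giving the latter weight $\eta$. The mean is now at least $q_s+\eta\delta$, and the divergence is at most $K_x+4\eta$.

Finally, mix with $P_x$ to bring the mean down to $q_s+\alpha$. If $\alpha\le\eta\delta/2$, the weight of $P_x$ is at least $w$. By convexity, the divergence does not increase.

*Noisy pair.* Put $Z=X_x-q_s$. We have $B_x>q_s$, since otherwise $\operatorname{Var}X_x\le\varrho\Delta_x$. The derivative of the objective in (2) is

$$\Delta_x-\lambda\,\mathbb E\frac{Z^2}{1-\lambda Z}.$$

It is positive at $0$ and nonpositive at $1/(2\varrho)$, so it vanishes at some $\lambda\le1/(2\varrho)$. Then $Q=P_x/(1-\lambda Z)$ is a probability law with mean $q_s$, divergence $K_x$, and density in $[2/3,2]$. For $\alpha\le\eta\Delta/6$, the law $P'=Q+(\alpha/\Delta_x)(Q-P_x)$ has the required properties. ∎

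**Lemma 16 (Stability).** Let $\mathbf M'$ be obtained from $\mathbf M\in\mathfrak C$ by replacing $P_x$ with the law $P'$ of Lemma 15. If $\alpha$ is small enough in terms of $\mathfrak C$ and $w$, then $x$ is optimal in $\mathbf M'$, and $\mathbf M'$ lies in a class depending only on $\mathfrak C$, $w$ and $\alpha$.

*Proof.* Irreducibility is preserved because $P'\ge wP_x$.

*Mixing.* Fix a stationary policy, with kernels $P$ in $\mathbf M$ and $\tilde P$ in $\mathbf M'$. They differ only in row $s$, where $\tilde P\ge wP$. Let $f$ be bounded, and suppose that $\phi=f-\tilde Pf$ has span at most 1. Let $u$ and $z$ solve the Poisson equations of $P$ for $\phi$ and $\mathbf 1_s$.

We have $f-Pf=\phi+t\mathbf 1_s$ with $t=(\tilde P-P)f(s)$. Hence $f=u+tz+\text{const}$, and

$$t=(\tilde P-P)u(s)+t\,(\tilde P-P)z(s).$$

Since $z$ is maximal at $s$,

$$(\tilde P-P)z(s)\le(1-w)\big(z(s)-Pz(s)\big)\le1-w.$$

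So $|t|\le\tau/w$, and Assumption 2 holds with $\tau'=\tau+\tau^2/w$.

*Coupling.* Fix a deterministic policy that uses $x$, and let $y\ne s'$ be $\kappa$-coupled to $s'$. If $y=s$, the probability of hitting $y$ before returning to $s'$ is unchanged. If $s'=s$, it is multiplied by at least $w$.

Otherwise the two chains agree until they reach $s$. From $s$, the probability of hitting $y$ before $s'$ is $p_1/p_2$. Here $p_2$ is the probability that an excursion from $s$ meets $\{y,s'\}$, and $p_1$ is the probability that it meets this set first at $y$. In $\mathbf M'$ we have $p_1'\ge wp_1$ and $p_2'\le p_2/w+p_3$, where $p_3$ is the probability of hitting $\{y,s'\}$ before $s$ from the state of $\omega^+$. In the noisy case, $p_3$ is omitted.

The state of $\omega^+$ is $\kappa_0$-coupled to $s$, so the strong Markov property gives $p_3\le\kappa_0p_2$. Thus coupling constants grow by a factor of at most $(1/w+\kappa_0)/w$. The upper bound on $P'$ multiplies the probability of uncoupled successors by at most $1/w$. So Assumption 1 holds uniformly.

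*Gaps and ceilings.* We have $\mathcal L'b-b=g+\alpha\mathbf 1_s$. Hence $g\le g'\le g+\alpha$, and $\operatorname{sp}(b'-b)\le\tau'\alpha$ by Lemma 8. Take $\tau'\alpha\le\Delta/2$. Then Assumption 3 holds with margin $\Delta/2$, and every suboptimal pair other than $x$ keeps a gap of at least $\Delta/2$.

An optimal policy of $\mathbf M'$ is therefore either $\pi^\star$ or the policy $\pi'$ that switches to $x$ at $s$. Let $z-P_\star z=\mathbf 1_s-\mu^\star(s)$, and put

$$t=\frac{\alpha}{\mu^\star(s)+z(s)-P'z}\ \ge\ \frac\alpha{1+\tau}.$$

Substitution shows that $(g+t\mu^\star(s),\,b+tz)$ solves the Poisson equation of $\pi'$ in $\mathbf M'$. Its gain exceeds $g$, so $\pi'$ is optimal and $b'=b+tz$ up to a constant. The gap of $\pi^\star(s)$ is then exactly $t$. ∎

### E.2 Change of measure and proof of Theorem 4

Fix a small $\varepsilon_1>0$, and put $\eta=\varepsilon_1k_0^2/8$ and $\beta=\varepsilon_1k_0/6$. The next lemma is the argument of Lai and Robbins (1985), run in the clock of one state.

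**Lemma 17.** Let two MDPs differ only at $x=(s,a)$, where their laws $P$ and $P'$ satisfy $P'\ge wP$ and $\mathrm{KL}(P,P')\le K+4\eta$, with $k_0\le K<1/\varepsilon_1$. Let $D'$ be the expected number, in the second MDP, of plays other than $x$ made by time $T$ during the first $n$ visits to $s$. Put $\ell=(1/K-\varepsilon_1)\log n$. For $n\ge C$, in the first MDP,

$$\mathbb P\big(N_s(T)\ge n,\ N_x(T)\le\ell\big)\le\frac C{\log n}+2D'n^{-2\beta}.$$

*Proof.* Let $E$ be the event that $N_s(T)\ge n$ and $x$ is played at most $\ell$ times in the first $n$ visits. For large $n$, $\mathbb P'(E)\le D'/(n-\ell)\le2D'/n$.

Let $H_j$ be the sum of $\log(dP/dP')$ over the first $j$ outcomes of $x$. Changing measure after the $n$-th visit gives

$$\mathbb P(E)\le\mathbb P\Big(\max_{j\le\ell}H_j>(1-2\beta)\log n\Big)+n^{1-2\beta}\,\mathbb P'(E).$$

The choices of $\eta$ and $\beta$ ensure $\ell\cdot\mathrm{KL}(P,P')\le(1-3\beta)\log n$. The increments of $H_j$ have second moment at most $\log^2(1/w)+1$, because $\log_+^2z\le z$. Kolmogorov's maximal inequality bounds the first term by $C/\log n$. ∎

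*Proof of Theorem 4.* Take $\delta$ from Lemma 9. Then take $w$, $\alpha$ and $\mathfrak C'\supseteq\mathfrak C$ from Lemmas 15 and 16. By regularity and Lemma 9, these lemmas apply to every suboptimal $x=(s,a)$ with $1/K_x>\varepsilon_1$.

Apply Lemma 17 to such a pair, with $n=\lfloor n_s/2\rfloor$. In case (a), $D'\le C_\beta n^\beta$. In case (b), (1) and the gap of $\mathfrak C'$ give $D'\le C\rho$. In both cases the bound of Lemma 17 is at most $\varepsilon_1/2$ for the states summed in the theorem, once the theorem's constant is large.

Lemma 10 gives $\mathbb P(N_s(T)<n)\le C/\sqrt{n_s}+4e_s/n_s$. Therefore

$$\mathbb EN_x(T)\ge(1/K_x-\varepsilon_1)\Big(1-\varepsilon_1-\frac{4e_s}{n_s}\Big)\log n .$$

Multiply by $\Delta_x$ and sum over actions. Pairs with $1/K_x\le\varepsilon_1$ contribute only $O(\varepsilon_1)$ to $c_s$, so

$$\sum_a\Delta_{s,a}\mathbb EN_{s,a}(T)\ge\big(c_s-O(\varepsilon_1)\big)_+\log n_s-O(1)\,e_s\frac{\log n_s}{n_s}.$$

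By (1), $\sum_se_s\le2\tau(\mathcal R(T)+\tau)/\Delta$. Enlarging the threshold on $n_s$ makes the sum of the last terms at most $\varepsilon_1(\mathcal R(T)+\tau)$. Hence

$$(1+\varepsilon_1)(\mathcal R(T)+\tau)\ge\sum_s\big(c_s-O(\varepsilon_1)\big)_+\log n_s,$$

where the sum runs over the states in the theorem. Since $c_s\le A\varrho/k_0$, a small enough $\varepsilon_1$ gives (3). ∎

### E.3 Proof of Theorem 7

Keep $\varepsilon_1$, $\eta$, $\beta$ and $\delta$ as above. Choose $\alpha\le\min(\alpha_0,\varepsilon_1)$ with $3d\alpha\le\delta^2$, and then a large integer $k$. Partition the states into blocks of sizes between $k$ and $2k$.

Let $\mathfrak N$ consist of the instances obtained by modifying at most one suboptimal pair per block, using the noisy case of Lemma 15. Every member is $3d$-dense. The set $J$ of its modified states has size at most $S/k$.

**The family lies in one class** For a member $\mathbf M'$, we have $\mathcal L'b-b=g+\alpha\mathbf 1_J$. Hence $0\le g'-g\le\alpha$, and $f=b'-b$ has span at most $3d\alpha$. The ceiling margins and the gaps of unmodified suboptimal pairs remain at least $\Delta/2$. These gaps change by $O(\alpha)$.

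By Lemma 8(i), $f-P'_\pi f=\alpha\mathbf 1_J+\text{const}$ for some $\pi$. So $f_0=f-\alpha\mathbf 1_J$ satisfies

$$f_0-P'_\pi f_0=\alpha P'_\pi\mathbf 1_J+\text{const}.$$

Every pair enters $J$ with probability at most $3d/k$. Thus $\operatorname{sp}f_0\le9d^2\alpha/k$. At $s\in J$, the advantage of the modified action over $\pi^\star(s)$ under $b'$ is at least

$$\alpha-(3d+9d^2)\alpha/k\ge\alpha/2$$

for large $k$. So $\mathfrak N$ lies in a class $\mathfrak C'$ that does not depend on $k$ or $S$.

**Upper bound** For $s\notin J$, (K3) shows that the costs in $\mathbf M'$ are at least $K_x(\delta^2)$. Hence $c_s(\mathbf M')\le c_s+O(\varepsilon_1)$. The local constants are bounded on $\mathfrak C'$, so the states of $J$ contribute at most $\varepsilon_1S$ when $k$ is large.

All stationary probabilities are at most $3d/S$, and $S_T\le S$. Theorem 6 therefore gives, on every member and for $T\ge CS$,

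$$\mathcal R(T)\le\Big(\sum_sc_s+O(\varepsilon_1)S\Big)\log\frac TS+CS .$$

**Lower bound** We use an Assouad-type prior on $\mathfrak N$. Independently in each block, modify nothing with probability $1-\varepsilon_1$. Otherwise, modify a uniformly chosen suboptimal pair of the block, if it has one.

Put $n=\lfloor T/(8dS)\rfloor$. In every member, each step leads to a given state $s$ with probability at least $1/(3dS)$. For any learner, the Chernoff bound gives $\mathbb P(N_s(T)<n)\le e^{-n/4}$.

Fix a suboptimal pair $x=(s,a)$ of $\mathbf M$ with $1/K_x>\varepsilon_1$, and condition on the other blocks. Let $\mathbf M_0$ be the member in which the block of $s$ is unmodified, and $\mathbf M_1$ the one in which $x$ is modified. Apply Lemma 17 to them, with $T/S$ large. There are two cases.

- If $D'\le n^\beta$, then $\mathbb E_{\mathbf M_0}N_x(T)\ge(1-\varepsilon_1)\ell$. The plays of $x$ under $\mathbf M_0$ contribute at least $(\Delta_x/K_x-O(\varepsilon_1))\log n$ to the conditional prior mean of the sum in (1).
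- If $D'>n^\beta$, the suboptimal plays at $s$ under $\mathbf M_1$ contribute at least $\frac{\varepsilon_1}{2kA}\cdot\frac\alpha2\,n^\beta$. This exceeds the previous quantity once $T/S\ge C$.

Contributions attached to different pairs $x$ are disjoint. Averaging over the other blocks and summing over $x$, the prior mean of the regret is at least

$$\Big(\sum_sc_s-O(\varepsilon_1)S\Big)\log\frac TS-CS .$$

The maximum over $\mathfrak N$ is at least this mean. Choose $\varepsilon_1$ small, $k\ge1/\varepsilon$, and then the threshold on $T/S$ large enough to absorb the terms $CS$. ∎
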